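\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}

\newcommand{\Alg}{\texttt{CLCB-SC-DT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\lc}{\underline{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{Minimax-Optimal Semantic Caching for LLM Serving:\\ From Regret to Switching Complexity}
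\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic cache spares a large language model (LLM) work by answering a query with the stored response to a similar one. When arrival probabilities and serving costs are unknown, the cache must be learned online, and every change to it costs further LLM calls. For $m$ queries, cache size $k$ and $T$ rounds, Liu et al.\ obtained regret $O(\sqrt{mT\log(mT)}\log\log T)$ with $O(m\log\log T)$ cache switches. We give an algorithm with regret $O(\sqrt{mT})$, with every exploratory call and every cache fill charged, and we prove a matching lower bound for all $k\le m/2$ and $T\ge m$. Its expected number of switches is $O(\min\{(T/m)^{1/4}\sqrt{\log(2T/m)},\ m\log(2+\log_mT)\})$. In the worst case over $k$, this is optimal up to a constant for $T\ge m^5$ and up to the factor $\sqrt{\log(2T/m)}$ for smaller $T$. A second tuning has regret $O(\sqrt{kT}+\sum_q\min\{Tp(q),\sqrt{Tp(q)}\})$ under the unknown arrival distribution $p$. This bound does not grow with $m$ on sufficiently skewed traffic, and both of its terms are necessary.
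\end{abstract}

\section{Introduction}
Generating a response with a large language model (LLM) is expensive, and users often ask nearly the same question in different words. Semantic caches such as GPTCache~\cite{bang} exploit this by returning the stored response to a nearby query. The operator then faces two decisions: which responses to store, and when a stored response is close enough to use.

Liu et al.~\cite{liu} turned these decisions into a learning problem with $m$ queries, a cache of size $k$, and unknown arrival probabilities and serving costs. Their main result~\cite[Theorem~3 and Lemma~7]{liu} is an online algorithm, \texttt{CLCB-SC-LS}, with regret $O(\sqrt{mT\log(mT)}\log\log T)$ and $O(m\log\log T)$ cache switches over $T$ rounds. Later work carries the approach to continuous query spaces~\cite{cont} and to conversations~\cite{multi}. To our knowledge, the bounds for the finite model have not been improved.

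Three things remain unresolved. First, the regret bound has logarithmic factors, and it treats an $O(m^2\log\log T)$ cost of filling the cache as lower order, which is justified only when $T$ is roughly $m^3$ or more. Second, it pays for all $m$ queries even if a few of them carry most of the traffic. Third, no lower bound says how many switches are needed. We therefore ask:
\textit{What is the smallest regret that a semantic cache can achieve, and how often must the cache change to achieve it?}

\subsection{Our Contributions}

\noindent\textbf{(1) Algorithm Design:}
We propose \Alg, an optimistic algorithm with \emph{drift-triggered} switching. Outside a short fixed schedule, it rebuilds the cache only when the arriving queries show that the cost estimates behind the current cache are out of date. The confidence radius of each query is scaled by the time of its first arrival, which lets the algorithm adapt to the unknown traffic.

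\noindent\textbf{(2) Regret Guarantees:}
We prove regret $O(\sqrt{mT})$ for all $T\ge m$, with no logarithmic factor and no additive term (Theorem~\ref{thm:main}). The bound holds for a regret that is at least the one in~\cite{liu}, because it also charges wrong serving decisions. A second tuning gives $O(\Psi+\sqrt{kT})$, where $\Psi=\sum_q\min\{Tp(q),\sqrt{Tp(q)}\}\le\sqrt{mT}$. On skewed traffic this saves a further factor of up to $\sqrt{m/k}$.

\noindent\textbf{(3) Switching Guarantees:}
Regret $O(\sqrt{mT})$ is attained with
\[
O\Big(\min\Big\{(T/m)^{1/4}\sqrt{\log(2T/m)},\ m\log(2+\log_mT)\Big\}\Big)
\]
switches in expectation. For $T=m^2$ this is $O(m^{1/4}\sqrt{\log m})$, against $O(m\log\log m)$ in~\cite{liu}.

\noindent\textbf{(4) Lower Bounds:}
We show that the rate $\sqrt{mT}$ is optimal for every $k\le m/2$, and that neither term of $\Psi+\sqrt{kT}$ can be dropped (Theorem~\ref{thm:lbreg}). We also bound from below the expected number of switches of any algorithm with a given regret (Theorem~\ref{thm:lbswitch}). In the worst case over $k$, this matches the second branch of the minimum above up to a constant, and the first up to $\sqrt{\log(2T/m)}$.

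\subsection{Related Work}

\textbf{Online Learning for LLM Caching.}
Zhu et al.~\cite{zhu} obtained $\tilde O(\sqrt T)$ regret for exact-match caching, and the dependence on $m$ was reduced to $\tilde O(\sqrt{mT})$ in~\cite{offline}. The closest work is~\cite{liu}. From it we take the model, the use of lower confidence bounds both for choosing the cache and for serving, and the division of time into stages. The continuous extension~\cite{cont} keeps $O(\log\log T)$ switches per representative query. The multi-turn extension~\cite{multi} has $\tilde O(\sqrt T)$ regret when conversation states recur. It charges the serving decisions actually taken, and we adopt that stronger definition of regret. For classical caches with known costs and adversarial requests, optimal regret is studied in~\cite{paschos} and, with switching costs, in~\cite{mukho}.

\textbf{Minimax and Low-Switching Bandits.}
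Our confidence radius is of the MOSS type~\cite{moss}, which Ye et al.~\cite{cmoss} used to remove the $\log T$ factor for combinatorial semi-bandits with unrestricted switching. Schedules with $O(\log\log T)$ stages appear in~\cite{cds,perchet,gao,dong} and, for semi-bandits, in~\cite{kim}. In particular, Perchet et al.~\cite{perchet} obtain $O(\sqrt T)$ regret for two arms with $O(\log\log T)$ batches. Simchi-Levi and Xu~\cite{slx} characterize multi-armed bandits under a switching budget. The proof of Theorem~\ref{thm:lbswitch}(ii) follows the multiscale reasoning of~\cite{perchet,gao,slx}, with the added difficulty that a caching agent can buy any observation without switching. Our trigger is a cumulative-sum test in the spirit of Page~\cite{page}. Optimism that holds only on average is familiar from randomized exploration~\cite{osband}, the quantity $\Psi/T$ from $\ell_1$ estimation of distributions~\cite{bk}, and the proof of Theorem~\ref{thm:lbreg} uses Assouad's method~\cite{tsybakov}.

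\section{System Model}
We work in the model of~\cite{liu}. Logarithms are natural unless a base is shown, $x_+=\max\{x,0\}$, and $O(\cdot)$ hides absolute constants unless we say otherwise.

\subsection{LLM Serving System}

\noindent\textbf{Queries and Arrivals.}
The query set $\cQ$ is known and has $m\ge2$ elements. The arrivals $q_1,q_2,\dots$ are independent draws from an unknown distribution $\bp$. We allow $p(q)=0$. This changes no worst-case value, since the regret and the expected number of switches of a fixed algorithm are continuous in $\bp$.

\noindent\textbf{Serving Costs.}
An LLM call on $q$ has a random cost with unknown mean $c(q)\in(0,1]$. The costs of different calls are independent of each other and of the arrivals, and identically distributed for each $q$. The noise is sub-Gaussian with variance proxy at most $1$. We say that costs are \emph{bounded} if they always lie in $[0,1]$.

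\noindent\textbf{Mismatch Costs.}
Answering $q$ with the stored response to $u$ costs a known amount $d(q,u)\ge0$. We write $d(q,\cM)=\min_{u\in\cM}d(q,u)$ and $d(q,\emptyset)=\infty$. Our upper bounds need no other property of $d$, and our lower bounds use only metrics.

\subsection{Semantic Caching with an Approximate Solver}
A cache is a set $\cM\subseteq\cQ$ of at most $k$ queries, stored with their responses, where $1\le k\le m$. Its loss is
\[
\ell(\cM;\bp,\bc)=\sum_{q\in\cQ}p(q)\min\{c(q),d(q,\cM)\}.
\]
Let $\cM^*$ be a cache of least loss and let $\ell^*$ be that loss. Finding $\cM^*$ is NP-hard~\cite[Lemma~1]{liu}, so the agent is given an \emph{$\alpha$-approximate solver}, $\alpha\ge1$. On a distribution $\bp'$ and a vector $\bc'\in[0,1]^m$, the solver returns a cache $\cM$ with
\begin{equation}\label{eq:solver}
\ell(\cM;\bp',\bc')\le\alpha\min_{|\cM'|\le k}\ell(\cM';\bp',\bc').
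\end{equation}
We need \eqref{eq:solver} only for the estimates that the algorithm submits. This is also how the analysis in~\cite{liu} uses \texttt{Reverse\_Greedy}. Exhaustive search gives $\alpha=1$. If $d$ is a metric, the problem is $k$-median with penalties, for which local search gives $\alpha=3+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$~\cite{hkk}.

\section{Online Learning for the Semantic Caching Problem with Optimal Regret}
This section defines the regret, describes \Alg, and then states and proves its guarantee. Proofs of all lemmas are in the appendix.

\subsection{Online Learning Setup}
The horizon $T$ is known and $\cM_0=\emptyset$. Before round $t$, the agent selects a cache $\cM_t$ and pays for one LLM call on each query in $\cM_t\setminus\cM_{t-1}$. It then sees $q_t$ and either calls the LLM ($I_t=1$) or returns the nearest stored response ($I_t=0$). As in \texttt{CLCB-SC-LS}, the cost feedback consists of the costs realized in rounds with $I_t=1$. The number of \emph{switches} is $S=|\{t\le T:\cM_t\ne\cM_{t-1}\}|$.

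\textbf{Learning Objective.}
Let $y_t=c(q_t)$ if $I_t=1$ and $y_t=d(q_t,\cM_t)$ otherwise. We study
\[
\Reg^+_\alpha(T)=\E\Big[\sum_{t=1}^T\Big(y_t+\sum_{q\in\cM_t\setminus\cM_{t-1}}c(q)\Big)\Big]-\alpha T\ell^*.
\]
The regret of~\cite{liu}, which we write $\Reg_\alpha(T)$, has $\ell(\cM_t;\bp,\bc)$ in place of $y_t$. It thus credits the agent with the ideal serving decision. Since $y_t\ge\min\{c(q_t),d(q_t,\cM_t)\}$, we always have $\Reg_\alpha(T)\le\Reg^+_\alpha(T)$.

Our bounds use the quantities
\[
\psi(q)=\min\big\{Tp(q),\sqrt{Tp(q)}\big\},\qquad
\Psi=\sum_{q\in\cQ}\psi(q),\qquad
\lambda=\log(2+\log_mT).
\]
The Cauchy--Schwarz inequality gives $\Psi\le\sqrt{mT}$.

\subsection{Algorithm Design of \Alg}
Algorithm~\ref{alg:main} has one parameter, a budget $R$ with $\sqrt{kT}\le R\le T$. Put $\eta=R/T$. The first $T_0=\lceil R\rceil$ rounds form a \emph{warm-up}, in which the cache is empty and every query goes to the LLM.

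\begin{algorithm}[!t]
\caption{\Alg: Lower Confidence Bounds for Semantic Caching with Drift-Triggered Switching}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\cQ$, $d$, $k$, $T$, budget $R$, \texttt{Solver}.
\State \textbf{Initialize:} $\cM_1=\emptyset$, $U=0$, and $\lc(q)=0$, $n(q)=0$ for all $q\in\cQ$.
\For{$t=1,\dots,T$}
  \State Receive $q_t$. If this is its first arrival, set $\tau_{q_t}=t$.
  \State \textbf{if} $t>T_0$ \textbf{then} $U\gets U+\lc(q_t)-c'(q_t)-2\eta$.
  \If{$\lc(q_t)<d(q_t,\cM_t)$}
    \State Call the LLM, record the cost, and increase $n(q_t)$ by one.
    \State \textbf{if} $n(q_t)=n_j(q_t)$ for some $j\ge0$ \textbf{then} refresh $q_t$ by \eqref{eq:refresh}.
  \Else
    \State Return the nearest stored response.
  \EndIf
  \State \textbf{if} $t=T_0$ \textbf{then} refresh every $q$ with $n(q)\ge1$.
  \State \textbf{if} $t\in\{t_1,\dots,t_J\}$ \textbf{then} $\hat\bp\gets$ empirical distribution of $q_1,\dots,q_t$.
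  \If{$t<T$ and ($t\in\{t_1,\dots,t_J\}$ or $U\ge1$)}
    \State $\bc'\gets\underline{\bc}$, \ $U\gets0$, \ $\cM_{t+1}\gets\texttt{Solver}(\hat\bp,\bc')$.
  \Else
    \State $\cM_{t+1}\gets\cM_t$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{A Summable Schedule.}
Let $\rho_0=1$, $\rho_1=4$ and $\rho_{j+1}=\rho_j^{3/2}$ for $j\ge1$, and let $g(x)=2\sqrt{x\log(e+x)}$. For all $j\ge0$ we have $2\rho_j\le\rho_{j+1}\le4\rho_j^{3/2}$. Hence $\rho_j\ge2^j$ and $g(\rho_{j+1})/\rho_j=O(\rho_j^{-1/4}\sqrt{\log(e\rho_j)})$, so
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{j\ge0}\frac{g(\rho_{j+1})}{\rho_j}
\end{equation}
is a finite absolute constant. The schedule of~\cite{liu} corresponds to the exponent $2$ in place of $3/2$. With that exponent all stages contribute comparably, which produces the factor $\log\log T$.

Let $J$ be the least $j$ with $\rho_j\ge1/\eta$. Put $t_j=\lceil T/\rho_j\rceil$ for $j<J$ and $t_J=T_0$, so that $T_0=t_J\le\dots\le t_0=T$. The estimate $\hat\bp$ changes only after rounds $t_J,\dots,t_1$.

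\noindent\textbf{Optimism Scaled by the First Arrival.}
Let $\tau_q$ be the round in which $q$ first arrives, with $\tau_q=T$ if it never does. Define
\[
N_q=\frac{T}{\tau_q},\qquad
\epsilon_q=\frac1{\sqrt{N_q}},\qquad
n_j(q)=\Big\lceil\frac{N_q}{\rho_j}\Big\rceil,\qquad
r_q(n)=2\sqrt{\frac{\log(e+N_q/n)}{n}}=\epsilon_q\,g\Big(\frac{N_q}{n}\Big).
\]
The number $N_q$ is a crude guess of $Tp(q)$, available before any cost of $q$ is seen. Since $g$ is increasing,
\begin{equation}\label{eq:grid}
r_q(n_j(q))\le\epsilon_q\,g(\rho_j),\qquad\text{and}\qquad n_j(q)\le2N_q/\rho_j\ \text{ whenever }n_j(q)\ge2.
\end{equation}
Let $\hat c_{q,n}$ be the average of the first $n$ observed costs of $q$. To \emph{refresh} $q$ when it has $n$ observations is to set
\begin{equation}\label{eq:refresh}
\lc(q)\gets\max\big\{\lc(q),\ \min\{1,\ \hat c_{q,n}-r_q(n)-\epsilon_q\}\big\}.
\end{equation}
The index $\lc(q)$ therefore never decreases and stays in $[0,1]$.

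\noindent\textbf{Drift-Triggered Cache Switching.}
A refresh affects serving at once but does not by itself change the cache. The algorithm keeps the vector $\bc'$ of indices from which the current cache was computed. It accumulates in $U$ the drift $\lc(q_t)-c'(q_t)$ of the arriving queries, less an allowance of $2\eta$ per round, and rebuilds the cache when $U$ reaches $1$. One switch can thus account for refreshes of many queries.

\subsection{Theoretical Result and Its Discussion}

\begin{theorem}[Regret and Switches of \Alg]\label{thm:main}
Let $\sqrt{kT}\le R\le T$. Put $\kappa=1$ if costs are bounded and $\kappa=\alpha$ otherwise. Then \Alg\ satisfies
\begin{align}
\Reg_\alpha(T)\le\Reg_\alpha^+(T)&\le O(\kappa\Psi+R),\label{eq:mainreg}\\
\E[S]&\le O\Big(\min\Big\{\frac TR,\ \ \frac{T\sqrt{m\log(2T/R)}}{R^{3/2}}+\log\log\frac{4T}R,\ \ m\lambda\Big\}\Big).\label{eq:mainsw}
\end{align}
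In particular:
\begin{enumerate}
\item[(a)] For $T\ge m$, the choice $R=\sqrt{mT}$ gives regret $O(\kappa\sqrt{mT})$ and $\E[S]=O(\min\{(T/m)^{1/4}\sqrt{\log(2T/m)},\,m\lambda\})$.
\item[(b)] For $T\ge k$, the choice $R=\sqrt{kT}$ gives regret $O(\kappa\Psi+\sqrt{kT})$ and $\E[S]=O(\min\{\sqrt{T/k},\,m\lambda\})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Discussion of Theorem~\ref{thm:main}]
Part (a) removes the factor $\sqrt{\log(mT)}\log\log T$ and the additive fill term from~\cite[Theorem~3]{liu}. Its switch bound is never of larger order than $m\log\log T$, and is polynomially smaller when $T\le m^{5-\varepsilon}$ for a fixed $\varepsilon>0$. The algorithm does not know $\alpha$, and for bounded costs the bound does not depend on $\alpha$. For unbounded noise the factor $\alpha$ is not new: the decomposition in~\cite{liu} also multiplies an estimation error by $\alpha$, as is made explicit in~\cite{cont}.

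To illustrate part (b), suppose that costs are bounded and that the $i$th most popular query has probability at most $i^{-s}$, as under a Zipf law. Splitting the sum at $i=T^{1/s}$ gives $\Psi=O(T^{1/s})$ for $1<s<2$ and $\Psi=O(\sqrt T)$ for $s>2$, with constants depending on $s$. In the second case the regret is $O(\sqrt{kT})$ however large $m$ is.
\end{remark}

\subsection{Regret Analysis}
We generate in advance an infinite list of costs for each query, and let the $n$th serving call on $q$ reveal the $n$th entry of its list. Then $\hat c_{q,n}$ is defined for all $n$ and is independent of $\cG=\sigma(q_1,\dots,q_T)$. Let $\cF_t$ be the history up to the end of round $t$. Write $\lc_t$, $\bc'_t$ and $\hat\bp_t$ for the values of the variables at the start of round $t$. For $t>T_0$ we have $\cM_t=\texttt{Solver}(\hat\bp_t,\bc'_t)$.

Let $B_q$ be the number of arrivals of $q$ in the warm-up. Every refresh of $q$ uses a sample size from the finite, $\cG$-measurable set $\cN_q=\{n_j(q):j\ge0\}\cup(\{B_q\}\setminus\{0\})$. Define
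\[
W_q=\max_{n\in\cN_q}\big(|\hat c_{q,n}-c(q)|-r_q(n)\big)_+,\qquad Z_q=(c(q)-\epsilon_q)_++W_q.
\]
The first lemma replaces the usual high-probability event by a bound on the expected failure of the confidence intervals.

\begin{lemma}[Accuracy of the Indices]\label{lem:index}
For every query $q$:
\begin{enumerate}
\item[(i)] $\E[W_q\mid\cG]\le\epsilon_q$. If costs are bounded, then also $\E[W_q\mid\cG]\le c(q)$.
\item[(ii)] At all times, $\lc(q)\le Z_q$.
\item[(iii)] After a refresh with $n$ observations, $c(q)-\lc(q)\le2r_q(n)+\epsilon_q+W_q$. All later refreshes together raise $\lc(q)$ by at most $2r_q(n)+\epsilon_q+2W_q$.
\end{enumerate}
\end{lemma}

Next, the first arrival determines the scale of a query well enough. Let $A_q$ be the number of arrivals of $q$ in all $T$ rounds, and let $\chi_q=\I\{A_q\ge1\}$.

\begin{lemma}[Moments of the First Arrival]\label{lem:arrival}
For every query $q$,
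\[
Tp(q)\,\E[\epsilon_q]\le\psi(q),\qquad \E[\chi_q\sqrt{N_q}]\le3\psi(q),\qquad \E[A_q\epsilon_q]\le2\psi(q).
\]
\end{lemma}

Together with \eqref{eq:Gamma}, these two lemmas control both kinds of estimation error.

\begin{lemma}[Cumulative Estimation Errors]\label{lem:errors}
\[
\E\sum_{t=1}^TI_t\big(c(q_t)-\lc_t(q_t)\big)_+=O(\Psi),\qquad \E\sum_{t>T_0}\|\hat\bp_t-\bp\|_1=O(\Psi).
\]
\end{lemma}

Finally, let $S'\ge S$ be the number of solver calls. They divide the rounds after the warm-up into $S'$ \emph{stages}.

\begin{lemma}[Number of Stages]\label{lem:stages}
We have $\E[S']\le4T/R$, and $\E[S']$ obeys the bound \eqref{eq:mainsw}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:stages} gives \eqref{eq:mainsw}. For the regret, fix $t>T_0$ and put $X_t=\lc_t(q_t)-c'_t(q_t)\in[0,1]$. By the serving rule,
\begin{align*}
y_t&=\min\{\lc_t(q_t),d(q_t,\cM_t)\}+I_t\big(c(q_t)-\lc_t(q_t)\big)\\
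&\le\underbrace{\min\{c'_t(q_t),d(q_t,\cM_t)\}}_{\text{planned cost}}
+\underbrace{X_t}_{\text{drift gap}}
+\underbrace{I_t\big(c(q_t)-\lc_t(q_t)\big)_+}_{\text{estimation gap}}.
\end{align*}

\emph{Planned cost.} Its expectation given $\cF_{t-1}$ is
\[
\ell(\cM_t;\bp,\bc'_t)\le\ell(\cM_t;\hat\bp_t,\bc'_t)+\|\hat\bp_t-\bp\|_1
\le\alpha\,\ell(\cM^*;\hat\bp_t,\bZ)+\|\hat\bp_t-\bp\|_1.
\]
The first step uses $\bc'_t\in[0,1]^m$. The second uses \eqref{eq:solver} and $\bc'_t\le\bZ$, from Lemma~\ref{lem:index}(ii). The vector $\hat\bp_t$ is $\cG$-measurable. It is also unbiased, because it is computed at a deterministic time.

If costs are bounded, Lemma~\ref{lem:index}(i) gives
\[
\E[Z_q\mid\cG]\le(c(q)-\epsilon_q)_++\min\{\epsilon_q,c(q)\}=c(q).
\]
The map $z\mapsto\min\{z,d(q,\cM^*)\}$ is concave and nondecreasing. Jensen's inequality given $\cG$ therefore yields
\[
\E\,\ell(\cM^*;\hat\bp_t,\bZ)\le\E\,\ell(\cM^*;\hat\bp_t,\bc)=\ell^*.
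\]
For general noise we have $\E[Z_q\mid\cG]\le c(q)+\epsilon_q$. The same argument then gives the extra term
\[
\E\sum_q\hat p_t(q)\epsilon_q\le\frac\Psi T+\E\|\hat\bp_t-\bp\|_1,
\]
where we used $\epsilon_q\le1$ and Lemma~\ref{lem:arrival}. In both cases, by Lemma~\ref{lem:errors}, the planned costs have expected sum at most $\alpha T\ell^*+O(\kappa\Psi)$.

\emph{Drift gap.} Before the last round of a stage $U<1$, and that round adds at most $1$. Thus the sum of $X_t-2\eta$ over a stage is at most $2$, and $\sum_{t>T_0}X_t\le2R+2S'$.

\emph{Remaining terms.} The estimation gaps have expected sum $O(\Psi)$ by Lemma~\ref{lem:errors}. The warm-up costs at most $T_0\le2R$, and the cache fills cost at most $kS'$. Altogether,
\[
\Reg_\alpha^+(T)\le O(\kappa\Psi)+4R+(k+2)\,\E[S'].
\]
By Lemma~\ref{lem:stages} and $R^2\ge kT$, the last term is at most $12kT/R\le12R$. This proves \eqref{eq:mainreg}. Parts (a) and (b) follow by substitution.
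\end{proof}

\section{Lower Bounds for the Semantic Caching Problem}
We now show that Theorem~\ref{thm:main} leaves little room for improvement. Throughout this section $\alpha=1$, costs are Bernoulli, and algorithms may be randomized and computationally unbounded. \emph{Exact match} refers to the metric $d(q,u)=\I\{q\ne u\}$.

\subsection{Theoretical Results and Their Discussion}

\begin{theorem}[Regret Lower Bounds]\label{thm:lbreg}
Fix any algorithm.
\begin{enumerate}
\item[(i)] Let $\bp$ be any distribution, let $\cP$ consist of $k$ most likely queries, and let $d(q,u)=\frac12\I\{q\ne u\}$. For some costs,
\[
\Reg_1^+(T)\ge\frac1{32}\sum_{q\notin\cP}\psi(q)\ge\frac{\Psi-\sqrt{kT}}{32}.
\]
\item[(ii)] If $k\le m/2$ and $T\ge k$, then $\Reg_1(T)\ge\sqrt{kT}/32$ on some exact-match instance.
\end{enumerate}
\end{theorem}

\begin{theorem}[Switching Lower Bounds]\label{thm:lbswitch}
Let $k\le m/2$, $T\ge\max\{k,2\}$ and $R\ge\sqrt{kT}$. Suppose that an algorithm has $\Reg_1^+(T)\le R$ on every instance with a metric $d$ and Bernoulli costs. Let $\bar S$ be the supremum of $\E[S]$ over these instances. Then:
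\begin{enumerate}
\item[(i)] $\displaystyle \bar S+1\ge\frac1{1536}\min\Big\{k,\ \frac{T\sqrt k}{R^{3/2}}\Big\}$.
\item[(ii)] If $m\ge16$, then $\bar S\ge mL/8$, where $\displaystyle L=\Big\lfloor\log_2\frac{\log T}{4\log(300mR/\sqrt T)}\Big\rfloor$.
\end{enumerate}
\end{theorem}

\begin{remark}[Discussion of Theorem~\ref{thm:lbreg}]
For uniform $\bp$, $k\le m/2$ and $T\ge m$, part (i) gives $\sqrt{mT}/64$. The minimax value of $\Reg_1^+(T)$ is therefore $\Theta(\sqrt{mT})$ throughout this range, even for $k=1$. If moreover $k=\Omega(m)$, part (ii) gives the same rate for the regret $\Reg_1(T)$ of~\cite{liu}. Part (i) also shows that Theorem~\ref{thm:main}(b) is optimal for each individual $\bp$ with $\Psi\ge2\sqrt{kT}$, in the worst case over $d$ and $\bc$, even among algorithms designed for that $\bp$.
\end{remark}

\begin{remark}[Discussion of Theorem~\ref{thm:lbswitch}]
Let $m\ge16$ and $R=C\sqrt{mT}$ with $C\ge1$, and let constants in this remark depend on $C$. Then $L\ge\log_2\log_mT-O(1)$. So for every $k\le m/2$, the bound $O(m\lambda)$ is optimal once $T$ exceeds a fixed power of $m$.

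Suppose also that $k=\Omega(m)$. Part (i) gives $\bar S+1=\Omega(\min\{m,(T/m)^{1/4}\})$. Combining both parts with Theorem~\ref{thm:main}(a), the number of switches needed for minimax regret is $\Theta(m\lambda)$ for all $T\ge m^5$. For $m\le T\le m^5$ it is $(T/m)^{1/4}$, up to an additive constant and a factor $O(\sqrt{\log(2T/m)})$. For larger budgets $R$, part (i) and \eqref{eq:mainsw} agree up to logarithmic terms on the trade-off $T\sqrt m/R^{3/2}$, as long as this quantity lies between $1$ and $m$.
\end{remark}

\subsection{Lower Bound Analysis}
We use two standard consequences of Pinsker's inequality.

\begin{lemma}[Change of Measure]\label{lem:change}
Run one algorithm on two instances with the same $\bp$ and $d$.
\begin{enumerate}
\item[(i)] Suppose that the means differ only on a set of queries of total probability $w$, each of which has mean $\frac12+\Delta$ in one instance and $\frac12-\Delta$ in the other. If $\Delta\le\frac18$ and $Tw\Delta^2\le\frac1{64}$, the probabilities of any event of the $T$-round history differ by at most $\frac12$.
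\item[(ii)] Let $\nu$ be a positive integer. Suppose that only the mean of $q$ differs, being $\frac12$ in one instance and $\frac12-(32\nu)^{-1/2}$ in the other. Let $\cE$ be an event of the first $t$ rounds on which these rounds contain fewer than $\nu$ serving calls on $q$. Then the probabilities of $\cE$ differ by at most $\frac14$.
\end{enumerate}
\end{lemma}

In the proofs below we discard the fill costs, and \emph{call} means a serving call. We write $I_t(q)$ for the decision that the algorithm would take in round $t$ if $q_t=q$. It is determined by the past and the algorithm's random seed, which we regard as part of the history.

\begin{proof}[Proof of Theorem~\ref{thm:lbreg}]
(i) Let $c(q)=\frac12$ on $\cP$. For $q\notin\cP$, let $c(q)=\frac12+\sigma_q\Delta_q$, where $\Delta_q=\frac18\min\{1,(Tp(q))^{-1/2}\}$ and the $\sigma_q$ are independent uniform signs. For every choice of signs,
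\[
y_t\ge\tfrac12-\tfrac12\I\{q_t\in\cM_t\}+I_t\big(c(q_t)-\tfrac12\big),\qquad
\ell^*\le\ell(\cP;\bp,\bc)=\tfrac12-\tfrac12p(\cP)-\sum_{q\notin\cP:\,\sigma_q=-1}p(q)\Delta_q.
\]
Since $p(\cM_t)\le p(\cP)$, it follows that
\[
\E[y_t]-\ell^*\ge\sum_{q\notin\cP}p(q)\Delta_q\Pr\big[I_t(q)\ne\I\{\sigma_q=-1\}\big].
\]
Fix all signs except $\sigma_q$. By Lemma~\ref{lem:change}(i), the last probability, summed over the two values of $\sigma_q$, is at least $\frac12$. The average regret is therefore at least $\frac14\sum_{q\notin\cP}Tp(q)\Delta_q=\frac1{32}\sum_{q\notin\cP}\psi(q)$. Finally, $\sum_{q\in\cP}\psi(q)\le\sqrt{kT}$ by Cauchy--Schwarz.

(ii) Let $\bp$ be uniform on a set $\cV$ of $2k$ queries, grouped in pairs, and let $\Delta=\frac18\sqrt{k/T}$. Independently in each pair, give a uniformly chosen member the mean $\frac12+\Delta$ and the other the mean $\frac12-\Delta$. Then $\cM^*$ consists of the $k$ expensive queries. Extend $\cM_t\cap\cV$ by a fixed rule to a $k$-subset $\tilde\cM_t$ of $\cV$. Then
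\[
\ell(\cM_t;\bp,\bc)-\ell^*\ge\ell(\tilde\cM_t;\bp,\bc)-\ell^*=\frac{\Delta}{2k}\,|\tilde\cM_t\,\triangle\,\cM^*|.
\]
By Lemma~\ref{lem:change}(i) with $w=1/k$, each query of $\cV$ lies in this symmetric difference with average probability at least $\frac14$. The average regret is thus at least $T\Delta/4=\sqrt{kT}/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbswitch}(i)]
We build instances in which the agent can test a query only by leaving it out of the cache or by paying for unnecessary calls. Set
\[
\nu=\Big\lceil\frac{16R}k\Big\rceil,\qquad\Delta=\frac1{\sqrt{32\nu}},\qquad G=\Big\lceil\frac{8Rk}{\Delta T}\Big\rceil.
\]
Since $R\ge k$, we have $16\le\nu\le17R/k$, and so $\frac1{24}\sqrt{k/R}\le\Delta\le\frac14$. Hence
\[
\frac k{4G}\ge\frac18\min\Big\{k,\frac{\Delta T}{8R}\Big\}\ge\frac1{1536}\min\Big\{k,\frac{T\sqrt k}{R^{3/2}}\Big\}.
\]
It suffices to prove $\bar S+1\ge k/(4G)$. This is trivial if $G>k$, so assume $G\le k$.

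Use exact match, with $\bp$ uniform on a set $\cV$ of $v=k+G\le2k$ queries. For $\cA\subseteq\cV$ with $|\cA|\le G$, instance $\cA$ has mean $\frac12-\Delta$ on $\cA$ and $\frac12$ elsewhere. Its optimal loss is $(G/2-\Delta|\cA|)/v$. Let $F_t$ consist of the first $G$ elements of $\cV\setminus\cM_t$ in a fixed order. Say that a call in round $t$ is \emph{paid} if $q_t\notin F_t$, and let $\Pi$ be the number of paid calls. A round with $q_t\in F_t$ has $y_t\ge c(q_t)$, and a round with a paid call has $y_t\ge\frac14$. Therefore
\begin{equation}\label{eq:paid}
R\ge\frac14\,\E_\cA[\Pi]+\frac\Delta v\,\E_\cA\sum_{t=1}^T|\cA\setminus F_t|.
\end{equation}

Let $\cE_q$ be the event that $q$ belongs to no $F_t$ and is called fewer than $\nu$ times. Choose $\cA$ uniformly among the $(G-1)$-subsets of $\cV$, and then $q$ uniformly among the $k+1$ remaining queries. Write $\operatorname{avg}$ for the average over this choice.

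The set $F_t$ takes at most $S+1$ values. If $q$ belongs to none of them, all calls on $q$ are paid. So $\cE_q$ fails for at most $G(S+1)+\Pi/\nu$ queries. As $\E_\cA[\Pi]\le4R$ by \eqref{eq:paid},
\[
\operatorname{avg}\ \Pr\nolimits_\cA[\cE_q]\ge1-\frac{G(\bar S+1)}k-\frac{4R}{k\nu}\ge\frac34-\frac{G(\bar S+1)}k.
\]
Given $\cA'=\cA\cup\{q\}$, the query $q$ is uniform in $\cA'$. Applying \eqref{eq:paid} to $\cA'$ gives $R\ge\frac{\Delta T}v\sum_{u\in\cA'}\Pr_{\cA'}[\cE_u]$, and so
\[
\operatorname{avg}\ \Pr\nolimits_{\cA\cup\{q\}}[\cE_q]\le\frac{Rv}{\Delta TG}\le\frac14.
\]
The two averages differ by at most $\frac14$, by Lemma~\ref{lem:change}(ii). Hence $G(\bar S+1)/k\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbswitch}(ii)]
We may assume $L\ge1$. Take $K=2\lfloor(m-k+1)/2\rfloor\ge m/2$ queries, called \emph{arms}, and group them in pairs of \emph{partners}. Take $k-1$ further queries, called \emph{fillers}. Let $\bp$ be uniform on these $v=K+k-1\le m$ queries. Partners are at distance $\frac34$, any other two distinct arms at distance $\frac38$, and all remaining pairs of distinct queries at distance $1$. This is a metric. In the \emph{base instance}, arms have mean $\frac12$ and all other queries have mean $1$.

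\emph{Step 1: in the base instance, few calls are paid.}
Put $\Lambda=\frac38(K-2)+\frac12$, and consider a cache holding $j$ arms. If $j=1$, its loss is at least $\Lambda/v$, with equality when it holds all fillers. If $j\ge2$, it misses at least $j-1$ fillers, so $v$ times its loss is at least $\frac38(K-j)+j-1>\Lambda$. If $j=0$, then $v$ times its loss is at least $K/2\ge\Lambda+K/8$. Thus $\ell^*=\Lambda/v$.

Say that a call on an arm $q$ is \emph{free} if the partner of $q$ is cached and no other arm is, and \emph{paid} otherwise. If the cache holds some arm, a paid call costs $\frac12$ while $d(q,\cM_t)\le\frac38$. If it holds no arm, its loss exceeds $\ell^*$ by at least $K/(8v)$, which is $\frac18$ of the probability that an arm arrives. In both cases the conditional expected regret of the round is at least $\frac18$ of the conditional probability of a paid call. The expected number of paid calls is therefore at most $8R$.

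\emph{Step 2: every arm must be called at every scale.}
Let $\nu\le2T$ and $t\le T$ be positive integers with $t\ge200mR\sqrt\nu$. We claim that in the base instance, for every arm $q$,
\begin{equation}\label{eq:scale}
\Pr[\,q\text{ is called at least $\nu$ times in the first $t$ rounds}\,]\ge\tfrac12.
\end{equation}
Lower the mean of $q$ by $\Delta=(32\nu)^{-1/2}$. In the new instance, caching the fillers and the partner of $q$ has loss $(\Lambda-\Delta)/v$. Any cache and serving rule cost at least $\Lambda/v$ per round in the base instance, hence at least $(\Lambda-\Delta I_t(q))/v$ in the new one. Round $t$ thus has conditional expected regret at least $\Delta(1-I_t(q))/v$. It follows that the expected number of arrivals of $q$ answered from the cache is at most $R/\Delta$.

Since $\nu\le2R^2$, we have $t/(4v)\ge50R\sqrt\nu\ge\nu$. If $q$ is called fewer than $\nu$ times by round $t$, then either it arrives fewer than $t/(2v)$ times by then, or more than $t/(4v)$ of its arrivals are answered from the cache. By the inequalities of Chebyshev and Markov, in the new instance this has probability at most
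\[
\frac{4v}t+\frac{4vR}{\Delta t}\le\frac{8mR\sqrt{32\nu}}{t}\le\frac14.
\]
Lemma~\ref{lem:change}(ii) now gives \eqref{eq:scale}.

\emph{Step 3: counting switches.}
Let $u_0=\lceil8R\rceil$, $u_{j+1}=\lceil200mR\sqrt{2u_j}\rceil$ and $a=300mR$. Then $u_{j+1}\le a\sqrt{u_j}$ and $u_0\le a^2/\sqrt T$. By induction $u_j\le a^2T^{-2^{-j-1}}$, which is at most $T$ for $j\le L$. Since $T\le R^2$, we also have $u_0<u_1<\dots<u_L$.

Fix $j<L$ and apply \eqref{eq:scale} with $\nu=2u_j$ and $t=u_{j+1}$. At most $u_j$ calls occur by round $u_j$. So, in expectation, at least $K/2$ arms are called at least $u_j\ge u_0$ times in the window $(u_j,u_{j+1}]$. By Step 1, the expected number of arms with $u_0$ or more paid calls is at most $1$. The expected number of arms with a free call in the window is thus at least $K/2-1$. Free calls on different arms require different caches, so the window contains at least $K/2-2\ge m/8$ switches in expectation. Summing over the $L$ disjoint windows completes the proof.
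\end{proof}

\section{Conclusion and Future Directions}
The minimax regret of online semantic caching, with all serving and fill costs charged, is $\Theta(\sqrt{mT})$ for $k\le m/2$ and $T\ge m$. Drift-triggered switching attains this rate with a nearly optimal number of switches, and a second tuning adapts to the arrival distribution. The study is theoretical and includes no experiments.

Three questions are left open. For $T<m^5$, the switching bounds differ by $\sqrt{\log(2T/m)}$ when $k=\Theta(m)$, and by more when $k$ is small. For the weaker regret $\Reg_1$, our regret lower bound matches only when $k=\Theta(m)$, and Theorem~\ref{thm:lbswitch} does not apply. Finally, it would be useful to carry the drift trigger to the models of~\cite{cont,multi}.

\section{Appendix}
This appendix proves Lemmas~\ref{lem:index}--\ref{lem:change}. When one query $q$ is fixed, we drop it from the notation.

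\begin{proof}[Proof of Lemma~\ref{lem:index}]
(i) Condition on $\cG$, which fixes $N$, $\epsilon$ and $\cN$. For $n\in\cN$, let $\xi_n=\hat c_n-c$ and $x=N/n$. We have $\Pr[|\xi_n|>z]\le2e^{-nz^2/2}$ and $nr(n)\ge2\sqrt n$, so
\[
\E\big(|\xi_n|-r(n)\big)_+\le\int_{r(n)}^\infty2e^{-nz^2/2}\,dz
\le\frac{2e^{-nr(n)^2/2}}{nr(n)}
\le\epsilon\,\frac{\sqrt x}{(e+x)^2}
\le\epsilon\min\Big\{\frac14,\frac1{4e\sqrt x}\Big\}.
\]
The last step uses $\sqrt x/(e+x)^2\le e^{-3/2}$ and $(e+x)^2\ge4ex$. The values $n=1$ and $n=B$ together contribute at most $\epsilon/2$. Every other element of $\cN$ is some $n_j\ge2$, for which $x\ge\rho_j/2\ge2^{j-1}$ by \eqref{eq:grid}. These contribute at most $\epsilon\frac{\sqrt2}{4e}\sum_{j\ge0}2^{-j/2}<\epsilon/2$. Bounding the maximum in $W$ by the sum gives $\E[W\mid\cG]\le\epsilon$.

A cost in $[0,1]$ with mean $c$ has variance at most $c$. Since $(z-r)_+\le z^2/(4r)$, in that case
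\[
\E\big(|\xi_n|-r(n)\big)_+\le\frac c{4nr(n)}\le\frac c{8\sqrt n}.
\]
The numbers $N/\rho_j$ that exceed $1$, listed in increasing order, are at least $1,2,4,\dots$. Hence $\sum_{n\in\cN}n^{-1/2}\le2+\sum_{i\ge0}2^{-i/2}<8$, and $\E[W\mid\cG]\le c$.

(ii) For every $n\in\cN$, the definition of $W$ gives
\[
c-2r(n)-\epsilon-W\ \le\ \hat c_n-r(n)-\epsilon\ \le\ c-\epsilon+W\ \le\ Z.
\]
The index starts at $0\le Z$, so the upper bound proves (ii).

(iii) The leftmost expression above is at most $1$. It is therefore a lower bound on the index after the refresh. The second claim follows because the index never exceeds $Z\le c+W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arrival}]
All claims are trivial if $p=0$. Otherwise $\tau\le T$ and $\E[\tau]\le1/p$, so Jensen's inequality gives $\E[\epsilon]\le\min\{1,(Tp)^{-1/2}\}$. This is the first claim.

For the second, $\E[\chi\sqrt N]=\sum_{s=1}^Tp(1-p)^{s-1}\sqrt{T/s}$. Since $\sum_{s\le z}s^{-1/2}\le2\sqrt z$, the terms with $s\le1/p$ sum to at most $2p\sqrt{T\min\{T,1/p\}}=2\psi$. Other terms exist only if $Tp>1$, and they sum to at most $\sqrt{Tp}=\psi$.

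For the third, given that the first arrival is in round $s$, the expected number of later arrivals is at most $Tp$. Hence
\[
\E[A\epsilon]\le(1+Tp)\,\E[\chi\epsilon]\le\min\{1,Tp\}+Tp\,\E[\epsilon]\le2\psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
Fix $q$, and classify the calls on $q$ by the number $n$ of earlier observations. We bound $(c-\lc_t)_+$ using Lemma~\ref{lem:index}(iii) and \eqref{eq:grid}.
\begin{itemize}
\item The call with $n=0$ contributes at most $1$.
\item A call with $n\ge n_0$ contributes at most $(2g(1)+1)\epsilon+W\le6\epsilon+W$.
\item Any other call has $n_{j+1}\le n<n_j$ for some $j\ge0$ and contributes at most $2\epsilon g(\rho_{j+1})+\epsilon+W$. Here $n_j\ge2$, so there are at most $2N/\rho_j$ such calls for this $j$.
\end{itemize}
There are at most $A$ calls, and $N\epsilon=\sqrt N\ge1$. By \eqref{eq:Gamma}, the total for $q$ is at most
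\[
(1+4\Gamma)\chi\sqrt N+A(6\epsilon+W).
\]
As $A$ is $\cG$-measurable, Lemmas~\ref{lem:index}(i) and~\ref{lem:arrival} bound its expectation by $(17+12\Gamma)\psi$. Summing over $q$ proves the first claim.

For the second, let $j<J$ and $t_{j+1}<t\le t_j$. Then $\hat\bp_t$ is the empirical distribution of $t_{j+1}\ge T/\rho_{j+1}$ samples, so
\[
\E|\hat p_t(q)-p(q)|\le\min\Big\{2p(q),\sqrt{\rho_{j+1}p(q)/T}\Big\}\le g(\rho_{j+1})\frac{\psi(q)}T.
\]
Since $T/\rho_j>R\ge1$, there are at most $t_j\le2T/\rho_j$ such rounds. The sum over $q$ and $j$ is at most $2\Gamma\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stages}]
For $t>T_0$, recall $X_t=\lc_t(q_t)-c'_t(q_t)\in[0,1]$ and let
\[
D_t=\E[X_t\mid\cF_{t-1}]=\sum_qp(q)\big(\lc_t(q)-c'_t(q)\big).
\]
Call a stage \emph{heavy} if $D_t>\eta$ in one of its rounds, and let $H$ be the number of heavy stages. Call a stage a \emph{false alarm} if it is not heavy and ends with $U\ge1$.

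\emph{Reduction to heavy stages.}
If $D_t\le\eta$, then $\E[e^{X_t}\mid\cF_{t-1}]\le1+(e-1)D_t\le e^{2\eta}$. Condition on a history $\cF_{s-1}$ after which a stage starts in round $s$. For $t\ge s$, let $b_t$ indicate that round $t$ belongs to this stage and $D_t\le\eta$. The variable $b_t$ is $\cF_{t-1}$-measurable, so
\[
\E\Big[\exp\Big(\sum_{t=s}^Tb_t(X_t-2\eta)\Big)\,\Big|\,\cF_{s-1}\Big]\le1.
\]
On a false alarm the exponent is at least $1$. By Markov's inequality, the stage is a false alarm with conditional probability at most $1/e$. Summing over $s$, the expected number of false alarms is at most $\E[S']/e$. Each solver call is one of at most $J$ scheduled calls, or ends a heavy stage, or ends a false alarm. Thus $\E[S']\le J+\E[H]+\E[S']/e$, which gives
\begin{equation}\label{eq:heavy}
\E[S']\le2J+2\,\E[H].
\end{equation}
Consider the nondecreasing potential $\Phi=\sum_qp(q)\lc(q)\in[0,1]$. The refreshes within a heavy stage raise $\Phi$ by more than $\eta$. We use this in three ways.

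\emph{First bound.}
Clearly $H\le1/\eta$. If $J\ge1$, then $J\le2^{J-1}\le\rho_{J-1}<1/\eta$. So \eqref{eq:heavy} gives $\E[S']\le4T/R$.

\emph{Second bound.}
We bound the growth of $\Phi$ after the warm-up. Fix $q$ with $p>0$, and let $\mu=T_0p\ge\eta Tp$. The count $B$ is binomial with mean $\mu$. Let $Y=1/B$ if $B\ge1$, and $Y=0$ otherwise. If $B\ge1$, then $q$ is refreshed in round $T_0$ with $B$ observations. By Lemma~\ref{lem:index}(iii), its index grows after that round by at most
\begin{equation}\label{eq:growth}
\I\{B=0\}+4\sqrt{Y\log(e+\chi NY)}+\epsilon+2W.
\end{equation}
We have $\Pr[B=0]\le e^{-\mu}\le\mu^{-1/2}$ and $\E[\epsilon+2W]\le3(Tp)^{-1/2}\le3\mu^{-1/2}$. Also
\[
\E[Y]\le2\,\E\frac1{B+1}=\frac{2\big(1-(1-p)^{T_0+1}\big)}{(T_0+1)p}\le\frac2\mu.
\]
By Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{lem:arrival},
\[
\E\big[(\chi NY)^{1/4}\big]\le\big(\E[\chi\sqrt N]\big)^{1/2}(\E[Y])^{1/4}\le\big(3\sqrt{Tp}\big)^{1/2}(2/\mu)^{1/4}\le3\eta^{-1/4}.
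\]
Since $\log(e+x)\le4\log(2+x^{1/4})$, Jensen's inequality gives $\E\log(e+\chi NY)=O(\log(2/\eta))$. A further use of Cauchy--Schwarz shows that \eqref{eq:growth} has expectation $O(\sqrt{\log(2/\eta)/\mu})$. Multiplying by $p(q)$ and summing over $q$,
\[
\eta\,\E[H]\le O\Big(\sqrt{\frac{\log(2/\eta)}R}\sum_q\sqrt{p(q)}\Big)\le O\Big(\sqrt{\frac{m\log(2T/R)}R}\Big).
\]
Because $\rho_j=4^{(3/2)^{j-1}}$ for $j\ge1$, we have $J=O(\log\log(4T/R))$. With \eqref{eq:heavy}, this gives the second term of \eqref{eq:mainsw}.

\emph{Third bound.}
Let $i$ be the largest index with $\rho_i\le\sqrt m$, so that $i\le m$. For $l\ge0$ we have $\rho_{i+1+l}\ge m^{(3/2)^l/2}$. Hence $\rho_{i+1+l^*}\ge T$ for some integer $l^*=O(\lambda)$. In particular $J\le i+1+l^*=O(m\lambda)$.

Call a refresh of $q$ after the warm-up \emph{coarse} if it uses at most $n_i(q)$ observations, and \emph{fine} otherwise. The coarse refreshes of $q$ occur at distinct values among $n_j(q)$, $j\ge i$, and $n_j(q)=1$ for $j\ge i+1+l^*$. So there are at most $m(l^*+2)$ coarse refreshes in all, and at most that many stages contain one.

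Every fine refresh of $q$ comes after the refresh with $n_i(q)$ observations. By Lemma~\ref{lem:index}(iii) and \eqref{eq:grid}, the fine refreshes together raise $\lc(q)$ by at most $(2g(\sqrt m)+1)\epsilon_q+2W_q$. By Lemmas~\ref{lem:index}(i) and~\ref{lem:arrival}, their expected contribution to $\Phi$ is at most $(2g(\sqrt m)+3)\Psi/T$. A heavy stage with no coarse refresh uses more than $\eta=R/T$ of this contribution. Therefore
\[
\E[H]\le m(l^*+2)+\big(2g(\sqrt m)+3\big)\frac\Psi R=O(m\lambda),
\]
where we used $g(\sqrt m)=O(\sqrt m)$ and $\Psi/R\le\sqrt m$. With \eqref{eq:heavy}, this gives the third term of \eqref{eq:mainsw}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$~\cite{tsybakov}.

(i) Draw a cost for $q_t$ in every round, whether or not it is observed. The history is a function of the random seed and of these $T$ independent query--cost pairs. The divergence between their laws is at most $Tw\cdot4\Delta^2/(\frac14-\Delta^2)\le18\,Tw\Delta^2<\frac12$. So $\mathrm{TV}\le\frac12$.

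(ii) Generate the costs of each query in advance as a list. To decide whether $\cE$ occurs, run the algorithm for $t$ rounds, and stop with the answer ``no'' if it makes a $\nu$th call on $q$. This shows that $\cE$ depends on the list of $q$ only through its first $\nu$ entries. All other inputs are independent of that list and have the same law in both instances. The divergence is therefore at most $\nu\cdot4/(32\nu)=\frac18$, and $\mathrm{TV}\le\frac14$.
\end{proof}

\end{document}
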